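# A note on the inner cost of accelerated forward-backward methods with relative and absolute errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The accelerated forward-backward method of Barré, Taylor and Bach accepts proximal steps with two relative errors $\sigma,\zeta$ and an absolute error $\xi$. We count the products with $K$ and $K^\top$ needed to meet these tolerances when the nonsmooth term is $h(Kx)+\frac\mu2\|x\|^2$ with $h$ Lipschitz. The step size is constant and of order $1/L$, the dimension is unrestricted, and the last outer iteration is not charged.

For $\mu=0$ and purely relative errors, every inner solver, even a randomized one with unlimited memory, needs $\Omega(\varepsilon^{-3/2})$ products in the worst case before the iterates reach accuracy $\varepsilon$. The problem itself can be solved with $O(\varepsilon^{-1})$. For steps at most half the usual limit and $\xi=O(\varepsilon^{3/2})$, the cost has exact order $\varepsilon^{-1/2}(\xi+(\sigma^2+\zeta^2)\varepsilon^2)^{-1/2}$. For the same steps and $\xi=\varepsilon$, a suitable solver uses only $O(\varepsilon^{-1})$ products. Strongly convex versions hold up to a squared logarithm.

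## 1 Introduction

This note concerns problems of the form

$$\min_x\ \{F(x)\equiv f(x)+g(x)\},\qquad g(x)=h(Kx)+\tfrac\mu2\|x\|^2. \tag{1}$$

Here $f$ is convex and $L$-smooth, $h$ is convex and $M$-Lipschitz, $\|K\|\le1$ and $\mu\ge0$. Some minimizer $x_\star$ lies within distance $R$ of the starting point $0$.

The method of Barré, Taylor and Bach [1] solves (1) with approximate proximal steps on $g$. Their analysis bounds the number of outer iterations. Their experiments, which include a total variation problem of the form (1), also compare error rules by the total number of inner iterations. We ask how small this second count can be made by any inner solver. Set

$$R_\varepsilon=\min\{R,\sqrt{\varepsilon/\mu}\},\qquad n=R_\varepsilon\sqrt{L/\varepsilon},\qquad \Lambda=1+\log(R/R_\varepsilon).$$

For constant tolerances, the bound of [1] gives accuracy $O(\varepsilon)$ in $O(n\Lambda)$ iterations when $\xi\le\varepsilon/n$. In this whole range, we show that the optimal number of products has order

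$$\frac{nM}{\omega},\qquad\text{where}\quad \omega^2=L\xi+(\sigma^2+\zeta^2)\frac{\varepsilon^2}{R_\varepsilon^2}. \tag{2}$$

This holds for constant steps of order $1/L$, once $n$ and $M/\omega$ exceed a constant. Our upper bounds require a step at most half the usual limit. They also carry a factor $\Lambda^2$, which equals $1$ when $\mu=0$. With $\kappa=L/\mu$, the main cases are as follows.

| Tolerances | $\mu=0$ | $\mu\ge\varepsilon/R^2$ | Proved here |
|---|---|---|---|
| $\xi=0$, fixed $(\sigma,\zeta)\ne0$ | $\varepsilon^{-3/2}$ | $\kappa^{1/2}M/\sqrt{\mu\varepsilon}$ | lower and upper bound |
| $\xi=\varepsilon/n$ | $\varepsilon^{-5/4}$ | $\kappa^{1/4}M/\sqrt{\mu\varepsilon}$ | lower and upper bound |
| $\xi=\varepsilon$ | $\varepsilon^{-1}$ | $M/\sqrt{\mu\varepsilon}$ | upper bound |

Under a purely relative rule, an average outer iteration can therefore cost as much as solving (1) from scratch, and no warm start avoids this. Adding an absolute term, as [1] permits, changes the exponent.

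**Relation to previous works.** Relative rules of this type go back to the hybrid proximal extragradient method [2, 3], and were used in accelerated forward-backward methods in [4, 5]. When the inner solver converges linearly, they can give a bounded number of inner iterations per step [6, Chapter 5]. Absolute rules were analyzed in [7, 8].

Total costs are studied in [8, 9, 10] by inserting a given inner convergence rate into an outer guarantee, which yields upper bounds. Li and Wang [11] obtain $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ for conic polyhedral $h$, using a growth property of the dual that is not uniform over (1). Lan and Ouyang [12] solve (1) with $O(\varepsilon^{-1/2})$ gradients and $O(\varepsilon^{-1})$ products.

The lower bound of Ouyang and Xu [13] concerns general first-order methods and has order $\varepsilon^{-1}$. Lower bounds such as [14] count proximal calls and ignore the work inside them. Neither type detects the extra cost of an error rule.

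Our construction borrows three known devices: a smoothed maximum of shifted affine functions [15, 16], a long difference chain that delays information [13, 17], and random rotations against randomized algorithms [18, 19]. The new part is to show that the outer dynamics force the solver through $\Omega(n)$ chains in succession, however it uses its tolerance. The upper bounds use primal averaging [20] and smoothing [21], the latter in the spirit of [12].

**Paper organization and contribution.** Section 2 recalls the method, defines the cost, and proves a potential inequality. Section 3 contains the main result, the lower bound. Section 4 gives the upper bounds, and Section 5 lists what remains open.

**Notations.** Norms are Euclidean for vectors and Frobenius for matrix-shaped variables, while $\|K\|$ is the operator norm. We write $g_0=h\circ K$, denote its conjugate by $g_0^*$, and set $F_\star=F(x_\star)$. An *$\varepsilon$-solution* is a point with $F(x)-F_\star\le\varepsilon$. The letter $C$ denotes positive constants that depend only on the parameter $\theta$ in (5) below.

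## 2 Background results

### 2.1 The method

We use the algorithm of [1, Section 3] with constant $\lambda,\sigma,\zeta$. The variable $p_k$ below is $v_{k+1}-\mu x_{k+1}$ in the notation of [1].

> **Inexact accelerated forward-backward method [1]**
>
> **Input:** $\lambda>0$, $\sigma,\zeta\in[0,1)$, $\xi_k\ge0$. Set $\eta=(1-\zeta^2)\lambda$.
>
> **Initialization:** $x_0=z_0=0$, $A_0=0$. Write $a_k=A_{k+1}-A_k$ and $b_k=1+\mu A_k$.
>
> **Run:** for $k=0,1,\dots$
> 1. Let $a_k>0$ solve $a_k^2=\eta(A_kb_{k+1}+a_kb_k)$.
> 2. Set $\tau_k=\eta b_k/a_k$ and $y_k=x_k+\tau_k(z_k-x_k)$.
> 3. Obtain an admissible pair $(x_{k+1},p_k)$.
> 4. Set $b_{k+1}z_{k+1}=b_kz_k-a_k(f'(y_k)+p_k)$.

To state the error rule, define

$$d_k=x_{k+1}-y_k,\qquad w_k=f'(y_k)+p_k+\mu x_{k+1},\qquad e_k=g_0(x_{k+1})+g_0^*(p_k)-\langle p_k,x_{k+1}\rangle\ge0 .$$

The pair is *admissible* if it meets the primal-dual requirement of [1]:

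$$\|d_k+\lambda w_k\|^2+2\lambda(1+\lambda\mu)e_k\le\sigma^2\|d_k\|^2+\zeta^2\lambda^2\|w_k\|^2+\lambda\xi_k. \tag{3}$$

With $\bar L=(1-\sigma^2)/\lambda$, this is equivalent to

$$\bar L\|d_k\|^2+2\langle d_k,w_k\rangle+\eta\|w_k\|^2+2(1+\lambda\mu)e_k\le\xi_k. \tag{4}$$

Exact proximal steps are always admissible. Throughout, we fix $\theta\in(0,1]$ and assume

$$\lambda L\le1-\sigma^2,\qquad \eta L\ge\theta. \tag{5}$$

The first inequality is the usual step limit, under which [1] needs no backtracking.

### 2.2 Inner solvers and their cost

An *inner solver* knows $h$ and all scalar parameters. At iteration $k$ it receives $y_k$ and $f'(y_k)$, requests *products* $Kx$ or $K^\top q$ for vectors of its choice, and returns a pair. It has no other access to $f$ or $K$. It may be randomized, remember everything, and perform arbitrary measurable computations.

The *cost* of a run is the number of products made before the iteration that produces the first $\varepsilon$-solution $x_k$. It is infinite if no $\varepsilon$-solution is reached through admissible pairs. We write $\mathrm{Cost}(\varepsilon)$ for the least $P$ such that some solver has cost at most $P$, with probability at least $1/2$, on every instance of (1) in every dimension.

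The last iteration is left out to avoid a degenerate obstruction: if $\xi_k=0$ and $y_k$ happens to be optimal, only the exact pair is admissible. This convention strengthens the lower bound. The solvers of Section 4 hold an $\varepsilon$-solution within their stated budget in any case.

### 2.3 A potential inequality with slack

**In all proofs we rescale $x$ and $F$ so that $L=\varepsilon=1$.** Then $R_\varepsilon=n$, $\mu\le n^{-2}$, $\bar L\ge1$ and $\theta\le\eta\le\lambda\le1$. The equation for $a_k$ shows that $a_k$ is nondecreasing and that

$$\tfrac{\sqrt\theta}2\le\sqrt{A_{k+1}}-\sqrt{A_k}\le\sqrt{1+2\mu A_k},\qquad a_k\ge\sqrt{\theta\mu}\,A_k,\qquad 0\le1-\tau_k\le\frac{A_kb_{k+1}}{A_{k+1}b_k}. \tag{6}$$

Applying the Cauchy–Schwarz inequality in (4) gives

$$\|w_k\|^2\le C(\|d_k\|^2+\xi_k),\qquad \|d_k\|\le2\|w_k\|+\sqrt{\xi_k},\qquad 2e_k\le\xi_k+\|w_k\|^2. \tag{7}$$

The next lemma is the potential inequality of [1], with an extra term gained from a shorter step. It holds for any closed proper convex $g_0$.

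**Lemma 1.** *Let $f$ be convex and $\bar L/2$-smooth, let $u\in\operatorname{dom}F$, and set $\Phi_k=A_k(F(x_k)-F(u))+\frac{b_k}2\|z_k-u\|^2$. An admissible step satisfies*

$$\Phi_{k+1}+\tfrac{\bar L}4A_{k+1}\|d_k\|^2\le\Phi_k+\tfrac12A_{k+1}\xi_k .$$

*Proof.* Drop the index $k$ and write $+$ for $k+1$. Let $q(Y)=\langle w,Y\rangle+\frac\mu2\|Y\|^2$. For every point $v$,

$$F(v)\ge f(y)+\langle f'(y),v-y\rangle+g(v)\ge F(x_+)-e-\tfrac{\bar L}4\|d\|^2+q(v-x_+). \tag{8}$$

Since $b_+(z_+-x_+)=b(z-x_+)-aw$, completing the square gives

$$\tfrac b2\|u-z\|^2+a\,q(u-x_+)=\tfrac{b_+}2\|u-z_+\|^2+\tfrac{ab}{b_+}q(z-x_+)-\tfrac{a^2}{2b_+}\|w\|^2 .$$

Put $s=A+ab/b_+$. Then $sy=Ax+(ab/b_+)z$, $a^2=\eta b_+s$ and $A_+=s(1+\eta\mu)$. Add (8) at $v=x$ with weight $A$ and at $v=u$ with weight $a$. Convexity of $q$ yields

$$\Phi_+-\Phi\le A_+\big(e+\tfrac{\bar L}4\|d\|^2\big)-s\,q(-d)+\tfrac{s\eta}2\|w\|^2 .$$

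The last two terms add up to $A_+(\langle w,d\rangle+\frac\eta2\|w\|^2)-\frac{s\mu}2\|d+\eta w\|^2$. Now apply (4). ∎

**Corollary 2.** *In the setting of Lemma 1 and in rescaled units, consider $N$ admissible steps, and let $E=\|x_\star\|^2+\sum_{k<N}A_{k+1}\xi_k$. For $1\le k\le N$,*

$$F(x_k)-F_\star\le\frac{E}{2A_k},\qquad \|x_k\|,\|y_k\|,\|z_k\|\le C\sqrt E,\qquad \sum_{i<N}(i+1)^2\big(\|d_i\|^2+\|w_i\|^2+\xi_i\big)\le CE .$$

*Proof.* Sum Lemma 1 with $u=x_\star$, and use (6) and (7). This gives everything except the bounds on $x_k$ and $y_k$. For those, note that $y_k\in[x_k,z_k]$, that $x_{k+1}=y_k+d_k$, and that $\sum_i\|d_i\|\le C\sqrt E$ by Cauchy–Schwarz. ∎

We also need the classical estimate for exact accelerated methods [20].

**Corollary 3.** *Let $\chi_1$ be convex and $\ell$-smooth, and let $\chi_2$ be closed, proper and convex. From any $u_0$, using $t$ gradients of $\chi_1$ and $t$ proximal steps on $\chi_2$, one obtains a point $u_t$ and a convex combination $\bar\chi_1$ of tangent planes of $\chi_1$ such that*

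$$(\chi_1+\chi_2)(u_t)\le\bar\chi_1(u)+\chi_2(u)+4\ell\|u-u_0\|^2/t^2\qquad\text{for all }u .$$

*Proof.* Run the method from $u_0$ with exact steps, $\mu=\sigma=\zeta=0$ and $\lambda=1/(2\ell)$, so that $A_t\ge t^2/(8\ell)$. In the proof of Lemma 1, use the middle expression of (8) in place of $F(u)$, and sum over the steps. ∎

## 3 A lower bound for all inner solvers

The hard instance has three parts.

1. A scalar coordinate with a gentle slope keeps the objective gap above $\varepsilon$. Its effect on the other coordinates is no more than an absolute tolerance of order $(\sigma^2+\zeta^2)/n^2$.
2. A smoothed maximum reveals a new affine piece every few outer iterations.
3. The gradient of each piece has a component that $g$ must cancel. Finding the vector that cancels it takes about $M/\omega$ products.

The solver could try to skip the third part by using its tolerance to steer around the new pieces. Most of the proof consists in excluding this.

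### 3.1 Statement and instance

**Theorem 4.** *For each $\theta$ there is $c>0$ with the following property. Assume (5), and let $N$ be an integer such that*

$$\frac1c\le N\le\frac n{12},\qquad S:=\sum_{k<N}(k+1)^2\xi_k\le cLR_\varepsilon^2 .$$

*Set $\omega_N^2=LS/N^3+(\sigma^2+\zeta^2)\varepsilon^2/R_\varepsilon^2$, and assume $0<\omega_N\le cM$. Then there is a random instance of (1), with $h=M\|\cdot\|$, such that:*

1. *in every admissible run, none of $x_0,\dots,x_N$ is an $\varepsilon$-solution;*
2. *every inner solver has probability at most $1/100$ of completing $N$ admissible iterations with fewer than $cNM/\omega_N$ products.*

*In particular, $\mathrm{Cost}(\varepsilon)\ge cNM/\omega_N$.*

The proof is in Section 3.2. The sequence $\xi_k$ need not be monotone. For $\mu=0$, the condition on $S$ says that the absolute error term in the bound of [1] is at most a small constant times the leading term.

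**Corollary 5.** *Assume (5), let $\xi_k\equiv\xi\in[0,\varepsilon]$, and define $\omega$ by (2). If $n\ge C$ and $0<\omega\le M/C$, then*

$$\mathrm{Cost}(\varepsilon)\ge\frac1C\min\Big\{1,\Big(\frac{\varepsilon}{n\xi}\Big)^{1/3}\Big\}\frac{nM}{\omega}.$$

*Proof.* Apply Theorem 4 with $N=\lfloor\min\{n/12,(cn^2\varepsilon/\xi)^{1/3}\}\rfloor$. We have $S\le N^3\xi$, and hence $\omega_N\le\omega$. ∎

We now describe the instance in rescaled units, writing $\omega$ for $\omega_N$ until the end of this section. Its parameters are chosen in the following order:

- a constant $B\ge1$ depending only on $\theta$, fixed in Step 1 below;
- a large $m$, depending only on $\theta$;
- a small $c$, depending on $m$;
- a small $\iota>0$, and finally a large dimension $D$.

The constants $C$ in the proof do not depend on $m,c,\iota,D$. Put $Q=N^3\omega^2$. The hypotheses give $Q\le2cn^2$. Define

$$J=8\Big\lfloor\frac N{8m}\Big\rfloor,\quad H=\frac{BQ}{N^2},\quad \Delta=\frac HJ,\quad \gamma=2H\sqrt{\frac JQ},\quad \delta=m^{1/4}\omega,\quad \Gamma=m\omega,\quad T=\Big\lfloor\frac M{4\Gamma}\Big\rfloor .$$

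For large $m$ and small $c$,

$$\frac N{2m}\le J\le\frac Nm,\qquad \Delta\ge m\omega^2,\qquad \gamma\le\frac{2B\omega}{\sqrt m},\qquad \delta\le\frac\Gamma3,\qquad T\ge\frac M{8m\omega}. \tag{9}$$

> **Hard instance**
>
> **Variables:** $x=(x^{\rm s},x^\parallel,x^\perp)\in\mathbb R\times\mathbb R^D\times\mathbb R^{D\times2T}$. Write $\hat x=(x^\parallel,x^\perp)$, viewed as a matrix with columns $0,\dots,2T$.
>
> **Operator:** $(Kx)_{j,i}=\frac12(x^\perp_{j,i}-x^\perp_{j,i+1})$ for $j\le D$ and $1\le i\le2T$, where $x^\perp_{j,2T+1}=0$.
>
> **Affine pieces:** $\ell_0=-2H$ and, for $1\le j\le J$,
> $$\ell_j(x)=-\gamma x_j^\parallel+\frac\delta{\sqrt T}\sum_{i=1}^Tx^\perp_{j,i}-j\Delta .$$
>
> **Smooth part:** $f(x)=\varphi(x^{\rm s})+\psi(\hat x)$, where
> $$\varphi(t)=\max_{0\le\alpha\le8/n}\{\alpha(n/2-t)-\alpha^2\},\qquad \psi(\hat x)=\max_{\pi\ge0,\ \sum_j\pi_j=1}\Big\{\sum_{j=0}^J\pi_j\ell_j(x)-\frac\Delta4\|\pi\|^2\Big\}.$$
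>
> **Randomization:** replace $f$ by $f\circ U^\top$ and $K$ by $VKU^\top$, where $U$ and $V$ are independent Haar orthogonal matrices.

We always describe vectors in the unrotated coordinates.

On each row of $x^\perp$, the operator $K$ has norm at most $1$, and its inverse has norm at most $4T$. Hence $K^\top$ is injective and $M\|Kx\|\ge\Gamma\|x^\perp\|$.

Let $\pi(x)$ be the maximizer defining $\psi$. Then $\psi'=\sum_j\pi_j\ell_j'$, and

$$\psi\ge\ell_j-\Delta/4\ \text{ for all }j,\qquad\quad \pi_j(x)>0\ \Longrightarrow\ \ell_j(x)>\ell_i(x)-\Delta/2\ \text{ for all }i. \tag{10}$$

The gradients $\ell_j'$ are orthogonal, so $\psi$ has smoothness constant at most $2(\gamma^2+\delta^2)/\Delta$. By (9), this is at most $1/2$ for large $m$. The function $\varphi$ is also $1/2$-smooth, so Lemma 1 applies.

Let $\hat x^\circ$ have $x^\parallel_j=2H/\gamma$ for $j\le J$ and all other entries zero. Its norm is $\sqrt Q$. By (10), it minimizes $\psi+g_0$, with value $-2H-\Delta/4$. Therefore $\hat F=\psi+g_0+\frac\mu2\|\cdot\|^2$ has a minimizer of norm at most $\sqrt Q$, and

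$$\hat F_\star\le-2H-\Delta/4+Q/N^2,\qquad \hat F(\hat x)-\hat F_\star\ge\delta\|x^\perp\|. \tag{11}$$

The second inequality holds because $\psi$ is $\delta$-Lipschitz in $x^\perp$ and $\Gamma\ge2\delta$. Finally, $\varphi$ is minimized at $n/2$, so $F$ has a minimizer of norm at most $n\le R$.

### 3.2 Proof of Theorem 4

**Step 1: removing the slope coordinate.** Consider $N$ admissible iterations. A shorter admissible run can be extended by exact steps. Since $\mu N^2\le1/144$, induction in (6) gives

$$\theta k^2/4\le A_k\le2k^2,\qquad b_k\le2\qquad(k\le N).$$

Admissibility forces $p_k\in\operatorname{dom}g_0^*=\{K^\top q:\|q\|\le M\}$. Thus $p_k^{\rm s}=0$ and $p_k^\parallel=0$, and the update of $z_k$ gives

$$0\le z_k^{\rm s}\le\frac{8A_k}n\le\frac n9,\qquad z^\parallel_{k,j}=\frac\gamma{b_k}\sum_{i<k}a_i\pi_j(y_i)\quad(1\le j\le J). \tag{12}$$

By Corollary 2, all iterates have norm at most $Cn$. Hence $|w_k^{\rm s}|\le8/n+\mu|x^{\rm s}_{k+1}|\le C/n$. The slope coordinate contributes to the left side of (4) at least

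$$-(1/\bar L-\eta)|w^{\rm s}_k|^2\ge-(\sigma^2+\zeta^2)|w_k^{\rm s}|^2 .$$

The hatted iterates therefore form an admissible run on $\hat F$, with absolute tolerances $\hat\xi_k=\xi_k+C(\sigma^2+\zeta^2)/n^2$. Define $r_k\ge0$ by

$$r_k^2=\|\hat d_k\|^2+\|\hat w_k\|^2+\hat\xi_k .$$

Corollary 2, applied to this run, gives

$$\sum_{k<N}(k+1)^2r_k^2\le C_1Q,\qquad \hat F(\hat x_k)-\hat F_\star\le\frac{C_1Q}{k^2}\quad(1\le k\le N). \tag{13}$$

The constant $C_1$ comes only from the smoothness bound $1/2$ and the bounds on the minimizers, so it does not depend on $B$. We fix $B=C_1+2$.

By (7) and (13), for small $c$,

$$\sum_{k<N}\|d_k\|\le\sum_{k<N}(C/n+3r_k)\le C+C\sqrt Q\le n/8 .$$

Together with (12), this gives $x_k^{\rm s}\le n/4$ for all $k\le N$, so $\varphi(x_k^{\rm s})\ge2-64/n^2$. The minimum of $\varphi(t)+\mu t^2/2$ is at most $1/8$. Since $F$ separates into this function and $\hat F$, we get $F(x_k)-F_\star>1$. This proves the first claim.

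**Step 2: what the solver can know.** For $1\le j\le J$, let $k_j$ be the first $k<N$ with $\pi_j(y_k)>0$, or $\infty$ if there is none. Let $u_j$ be the unit vector that is constant and positive on row $j$ of $x^\perp$, and zero elsewhere. Put $P=JT/4$.

**Lemma 6.** *Let $0<\iota<1$. For all large $D$ and every solver, the following holds with probability at least $99/100$. During the first $N$ iterations, and as long as fewer than $P$ products have been made:*

*(a) if $k\le k_j$, row $j$ of $\hat x_k$ has norm at most $\iota\|x_k\|$, and likewise for $y_k$;*

*(b) if $p_k\in\operatorname{dom}g_0^*$ is returned after fewer than $T$ products since the start of iteration $k_j\le k$, then $|\langle p_k,u_j\rangle|\le\iota M$.*

*Proof.* Fix the random seed of the solver. It *submits* at most $P+2N$ vectors, namely the arguments of its products and its outputs. It *receives* gradients and results of products. The points $y_k$ and $z_k$ are linear combinations of these vectors.

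Condition on the history, and on the restrictions of $U^\top$ and $V^\top$ to the spans of the vectors exchanged so far. Then $U$ and $V$ are independent and uniform subject to these restrictions. This follows by induction, since each exchange reveals the action of one matrix, or of its transpose, on one vector that is already determined.

Hence the new component of a submitted vector has, in unrotated coordinates, a uniform direction orthogonal to the current span. Such a direction can be realized by projecting a fresh Gaussian vector. On an extended probability space, there are therefore $P+2N$ independent standard Gaussian vectors in each of the two spaces with the following property: every submitted vector is a linear combination of these Gaussians and of previously received vectors.

Let $W\subset\mathbb R^D$ be the span of the columns of all these Gaussians. It is uniformly distributed, and its dimension is bounded independently of $D$. For large $D$, both of the following hold with probability at least $99/100$.

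- (E1) The first $J$ coordinates of any $v\in W$ have norm at most $\frac\iota2\|v\|$.
- (E2) The $({\rm s},\parallel)$-components of the primal Gaussians, of the slope direction, and of $\ell_1',\dots,\ell_J'$ are linearly independent.

Call the entries $(j,0),\dots,(j,T)$ *open* once $f'(y_{k_j})$ has been received. Let each later product open one more entry in that row. Gradients are supported on open entries. The maps $K$ and $K^\top$ extend the support of a row by at most one entry, and they preserve the property of having all columns in $W$.

By induction, the matrix part of any combination of exchanged vectors is $X=X'+X''$, where $X'$ is supported on open entries and $X''$ has its columns in $W$. The matrices $X$ and $X''$ agree outside the first $J$ rows, so (E1) gives $\|X''\|\le2\|X\|$. The entries of $X$ in the first $J$ rows that are not open thus have total norm at most $\iota\|X\|$. This proves (a).

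For (b), the $({\rm s},\parallel)$-components vanish both for $p_k$ and for every product with $K^\top$. By (E2), $p_k$ is a combination of those products alone. So $p_k=K^\top q$ for a combination $q$ of submitted vectors. Injectivity of $K^\top$ gives $\|q\|\le M$. Finally, $\langle K^\top q,u_j\rangle=q_{j,2T}/(2\sqrt{2T})$, and the entry $(j,2T)$ is not yet open. ∎

From now on, suppose that the event of Lemma 6 holds, and that the solver completes $N$ admissible iterations with fewer than $P$ products. We derive a contradiction. We write $o(1)$ for terms that tend to $0$ with $\iota$, uniformly in $D$ and in the run. Since the iterates have norm at most $Cn$,

$$\ell_j(x_k)=-j\Delta+o(1),\qquad \ell_j(y_k)=-j\Delta+o(1)\qquad(k\le\min\{k_j,N\}). \tag{14}$$

**Step 3: all pieces appear, and half of them appear late.** By (10) and (14), $k_j<k_{j+1}$ whenever $k_{j+1}$ is finite. If $k_J=\infty$, then (10), (11) and (14) give

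$$\hat F(\hat x_N)-\hat F_\star\ge H-Q/N^2-o(1)=(C_1+1)Q/N^2-o(1),$$

which contradicts (13). Hence $k_1<\dots<k_J<N$.

Let $k=k_{J/2}$, so that $k+1\ge J/2$. We show that $k\ge N/C$. For each $i\le J/4$, (10) and (14) give

$$\gamma y^\parallel_{k,i}+\delta\|y^\perp_{k,i}\|\ge(J/2-i-1/2)\Delta-o(1)\ge H/8,$$

where $y^\perp_{k,i}$ is row $i$ of $y_k^\perp$. Let $\operatorname{av}(x)$ be the mean of $x_1^\parallel,\dots,x^\parallel_{J/4}$. Averaging over $i$ yields

$$H/8\le\gamma\operatorname{av}(y_k)+2\delta\|y_k^\perp\|/\sqrt J. \tag{15}$$

To bound the first term, unroll the recursion for $y_k$. It is a convex combination of $z_0,\dots,z_k$, plus $\sum_{i<k}d_i\prod_{l=i+1}^k(1-\tau_l)$. By (6), each product is at most $2A_{i+1}/A_{k+1}\le C(i+1)/k$. Using (12), (13) and Cauchy–Schwarz,

$$\gamma\operatorname{av}(y_k)\le\frac{4\gamma^2A_k}J+\frac{C\gamma}{\sqrt J}\sqrt{\frac Qk}\le CH\Big(\frac{k^2}{N^2}+\frac1{\sqrt k}\Big).$$

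For the second term, use (11), (13), $\delta^2\le H$ and $k+1\ge N/(4m)$:

$$\delta\|y_k^\perp\|\le\delta\|x^\perp_{k+1}\|+\delta r_k\le\frac{2C_1Q}{(k+1)^2}+\delta^2\le Cm^2H .$$

So (15) implies $1\le C(k^2/N^2+m^2/\sqrt J)$. Since $J\ge1/(2mc)$, the last term is negligible for small $c$. This proves $k_{J/2}\ge N/C$, and (13) then gives

$$\sum_{k_{J/2}\le k<N}r_k^2\le CN\omega^2. \tag{16}$$

**Step 4: many phases are expensive.** For $J/2\le j<J$, *phase $j$* consists of the iterations $k_j\le k<k_{j+1}$. By (16), $N/J\le2m$ and Markov's inequality, at least $J/4$ phases satisfy

$$k_{j+1}-k_j\le Cm,\qquad \sum_{k=k_j}^{k_{j+1}}r_k^2\le Cm\omega^2. \tag{17}$$

Fewer than $JT/4$ products were made in total, so one of these phases contains fewer than $T$ products. Fix this $j$.

For $k_j\le k\le k_{j+1}$, we have $r_k\le C\sqrt m\,\omega\le\Gamma/3$ when $m$ is large. Recall that $p_k^\perp=w_k^\perp-f'(y_k)^\perp-\mu x^\perp_{k+1}$ and $\|f'(y_k)^\perp\|\le\delta$. Applying (7) to the hatted run gives

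$$\tfrac12r_k^2\ge e_k=M\|Kx_{k+1}\|-\langle p_k,x_{k+1}\rangle\ge(\Gamma-\delta-r_k)\|x_{k+1}^\perp\|\ge\tfrac\Gamma3\|x^\perp_{k+1}\| .$$

Therefore

$$\|x^\perp_{k+1}\|\le r_k/2,\qquad \|y_k^\perp\|\le2r_k\qquad(k_j\le k\le k_{j+1}). \tag{18}$$

Next, $\langle f'(y_k),u_j\rangle=\delta\pi_j(y_k)/\sqrt2$. By Lemma 6(b), $p_k$ cannot cancel this term during phase $j$. Taking the inner product of $w_k$ with $u_j$ and using (18), we get

$$\delta\,\pi_j(y_k)\le3r_k+o(1)\qquad(k_j\le k<k_{j+1}). \tag{19}$$

This limits the momentum that coordinate $j$ can acquire. For $i\le k$ we have $\tau_ka_i/b_k\le\eta\le1$, so (12) gives

$$y^\parallel_{k,j}\le\max\{x^\parallel_{k,j},0\}+\gamma\sum_{i=k_j}^{k-1}\pi_j(y_i),\qquad x^\parallel_{k+1,j}\le y^\parallel_{k,j}+r_k .$$

By Lemma 6(a), $x^\parallel_{k_j,j}=o(1)$. Write $k'=k_{j+1}$. Summing over the phase and using (19), (17) and (9),

$$y^\parallel_{k',j}\le\Big(1+\frac{Cm\gamma}\delta\Big)\sum_{k=k_j}^{k'-1}r_k+o(1)\le Cm^{5/4}\omega+o(1).$$

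Combining this with (9), (17) and (18), we obtain

$$\ell_j(y_{k'})\ge-j\Delta-\gamma y^\parallel_{k',j}-\delta\|y^\perp_{k'}\|\ge-j\Delta-Cm^{3/4}\omega^2-o(1).$$

On the other hand, $\pi_{j+1}(y_{k'})>0$, so (10) and (14) give $\ell_j(y_{k'})\le-j\Delta-\Delta/2+o(1)$. Since $\Delta\ge m\omega^2$, these two bounds are incompatible for large $m$ and small $\iota$.

Thus, on the event of Lemma 6, $N$ admissible iterations require at least $JT/4\ge NM/(64m^2\omega)$ products. Taking $c\le1/(64m^2)$ proves the second claim. ∎

## 4 Inner solvers attaining the bound

For small $\xi$, a dual method started from zero at every iteration already matches Corollary 5. For larger $\xi$, the bound of [1] allows errors to accumulate. A solver can prevent this by spending its tolerance on one fixed smoothing of $h$.

**Theorem 7.** *Assume (5), $\lambda L\le(1-\sigma^2)/2$ and $n\ge1$. Let $\xi_k\equiv\xi\in[0,\varepsilon]$, and suppose that $\omega$ in (2) is positive. There is a deterministic inner solver with which the method reaches an $\varepsilon$-solution within $Cn\Lambda$ iterations, at cost at most*

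$$C\Lambda^2\,n\,(1+M/\omega).$$

Together with Corollary 5, this gives the announced order.

**Corollary 8.** *Under the assumptions of Theorem 7, if $\xi\le\varepsilon/n$, $n\ge C$ and $M\ge C\omega$, then*

$$\frac1C\,\frac{nM}\omega\le\mathrm{Cost}(\varepsilon)\le C\Lambda^2\,\frac{nM}\omega .$$

At $\xi=\varepsilon$ and $\mu=0$, Theorem 7 gives $O(n)$ gradients and $O(n+MR/\varepsilon)$ products. These are the orders obtained in [12], reached here with the outer iteration of [1] unchanged.

### 4.1 Algorithms

We use rescaled units. Let $N$ be the first index with $A_N\ge4R^2$. Either $R=n$, or $R>n$ and $\mu=n^{-2}$. In both cases, (6) gives

$$N\le Cn\Lambda,\qquad A_N\le CR^2,\qquad \sum_{k<N}A_{k+1}\le C_0nA_N \tag{20}$$

for some $C_0$ depending only on $\theta$. Set $\xi_*=1/(4C_0n)$.

At iteration $k$, put $\bar\lambda=\lambda/(1+\lambda\mu)$ and $\bar y=(y_k-\lambda f'(y_k))/(1+\lambda\mu)$. The proximal subproblem has primal and dual objectives

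$$\mathcal P(x)=g_0(x)+\frac{\|x-\bar y\|^2}{2\bar\lambda},\qquad \mathcal D(p)=\langle p,\bar y\rangle-\frac{\bar\lambda}2\|p\|^2-g_0^*(p).$$

Write $G(x,p)=\mathcal P(x)-\mathcal D(p)$ for the gap. The left side of (3) equals $2\lambda(1+\lambda\mu)G$, which is at most $4\lambda G$. Below, $\rho\le1/8$ is a small constant depending only on $\theta$.

> **Solver I** (for $\xi\le\xi_*$)
> 1. Apply Corollary 3 from $0$, with $t=\lceil2M/(\sqrt\rho\,\omega)\rceil$, to $\chi_1(q)=\frac{\bar\lambda}2\|K^\top q\|^2-\langle q,K\bar y\rangle$ and $\chi_2=h^*$.
> 2. Let $p=K^\top u_t$. Let $x$ be the average of $\bar y-\bar\lambda K^\top q$ over the tangency points $q$, with the weights of $\bar\chi_1$.
> 3. Return $(x,p)$ if the right side of (3) is at least $4\lambda\rho\omega^2$. Otherwise, return the exact proximal pair.

> **Solver II** (for $\xi>\xi_*$)
>
> Let $h_\nu$ be the Moreau envelope of $h$ with parameter $\nu=\xi/(4M^2)$. Start with $u_0=y_k$.
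> 1. Apply Corollary 3 from $u_0$, with $t=\lceil\sqrt{80/\nu}\rceil$, to $\chi_1=h_\nu\circ K$ and $\chi_2=\|\cdot-\bar y\|^2/(2\bar\lambda)$.
> 2. Let $x=u_t$, let $p$ be the slope of $\bar\chi_1$, and set $\beta=\|\bar y-\bar\lambda p-u_0\|^2/20$.
> 3. Return $(x,p)$ if $\beta\le\xi_*/8$. Otherwise, repeat from $u_0=x$.

The exact pair in Solver I can be computed by reading $K$ in full. We show below that this branch is taken only in the last iteration, and only when $x$ is already an $\varepsilon$-solution. In practice one would simply stop there.

### 4.2 Proof of Theorem 7

**Solver I.** Each tangent plane of $\chi_1$ has the form $q\mapsto-\langle q,Kv\rangle-\|v-\bar y\|^2/(2\bar\lambda)$, where $v$ is the corresponding point in step 2. By convexity,

$$\bar\chi_1(q)\le-\langle q,Kx\rangle-\|x-\bar y\|^2/(2\bar\lambda).$$

Evaluate Corollary 3 at some $q\in\partial h(Kx)$, which has $\|q\|\le M$. Since $g_0^*(K^\top u_t)\le h^*(u_t)$, we obtain $G(x,p)\le4M^2/t^2\le\rho\omega^2$. Every returned pair is therefore admissible. By Corollary 2 and (20), an $\varepsilon$-solution appears by index $N$.

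Suppose that the test in step 3 fails, and let $d,w,e$ be the quantities associated with $(x,p)$. Since $\rho\le1/8$,

$$\sigma^2\|d\|^2+\zeta^2\lambda^2\|w\|^2+\lambda\xi/2<4\lambda\rho(\sigma^2+\zeta^2)/n^2 .$$

It follows that $\min\{\|d\|,\lambda\|w\|\}\le2\sqrt\rho/n$ and $\omega^2\le4/n^2$. The bound on $G$ then gives $e\le4\rho/n^2$ and $\|d+\lambda w\|\le4\sqrt\rho/n$. Hence $\|d\|+\|w\|\le C\sqrt\rho/n$.

The model $\Psi(v)=f(y_k)+\langle f'(y_k),v-y_k\rangle+g(v)+\|v-y_k\|^2/(2\lambda)$ lies above $F$. By convexity of $f$ and the definition of $e$,

$$\Psi(x)-F_\star\le e+\frac{\|d\|^2}{2\lambda}+\|w\|\,\|x-x_\star\|-\frac\mu2\|x-x_\star\|^2 .$$

The right side is at most $C\sqrt\rho$. When $R=n$, this follows from $\|x-x_\star\|\le Cn$, given by Corollary 2. When $\mu=n^{-2}$, it follows by maximizing over $\|x-x_\star\|$.

For small $\rho$, both $x$ and the minimizer of $\Psi$ are thus $\varepsilon$-solutions. The latter is the exact proximal point, so this iteration is the last. Each earlier iteration uses $O(t)$ products, which gives the stated bound.

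**Solver II.** Tildes denote objects built with $h_\nu$ in place of $h$. Since $0\le h-h_\nu\le\xi/8$, we have $G\le\tilde G+\xi/8$.

Consider one round, and put $u=\bar y-\bar\lambda p$. The function $\bar\chi_1$ is an affine minorant of $\tilde g_0$ with slope $p$, so $\bar\chi_1(u)+\chi_2(u)\le\tilde{\mathcal D}(p)$. Corollary 3 then gives $\tilde G(x,p)\le\beta$.

Let $\tilde x$ minimize $\tilde{\mathcal P}$. Strong convexity of $\tilde{\mathcal P}$ and strong concavity of $\tilde{\mathcal D}$ give $\|x-\tilde x\|^2+\|u-\tilde x\|^2\le2\beta$. Hence $\beta\le(2\beta+\|u_0-\tilde x\|^2)/10$, and so

$$\beta\le\tfrac18\|u_0-\tilde x\|^2,\qquad \|x-\tilde x\|\le\tfrac12\|u_0-\tilde x\| .$$

The loop therefore stops. At that point $\|y_k-\tilde x\|^2\le2\|d_k\|^2+\xi_*/2$, so it has made at most $C(1+\log(1+n\|d_k\|^2))$ rounds.

The returned pair has $G\le\xi/4$, so it is admissible for $F$. It is also admissible for $\tilde F$ with the smaller tolerance $\xi_*$. Apply Lemma 1 to $\tilde F$ with comparison point $x_\star$. Using (20) and $0\le F-\tilde F\le1/8$,

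$$A_N(F(x_N)-F_\star)+\frac14\sum_{k<N}A_{k+1}\|d_k\|^2\le\frac{R^2}2+\frac{A_N}4\le\frac38A_N .$$

Thus $x_N$ is an $\varepsilon$-solution, and $\sum_{k<N}A_{k+1}\|d_k\|^2\le CR^2$.

It remains to count the rounds. The inequality $1+\alpha\alpha'\le(1+\alpha)(1+\alpha')$ for $\alpha,\alpha'\ge0$, together with (6), gives

$$\log(1+n\|d_k\|^2)\le\frac{nA_{k+1}\|d_k\|^2}{R^2}+2\log\frac Rn+\log\Big(1+\frac{Cn^2}{(k+1)^2}\Big).$$

The first and third terms each sum to at most $Cn$ over $k<N$. There are therefore at most $Cn\Lambda^2$ rounds in total. Each uses $O(1+M/\sqrt\xi)$ products, and $\omega^2\le C\xi$ because $\xi>\xi_*$. ∎

## 5 Conclusion

For constant steps of order $1/L$ that are at most half the usual limit, and absolute tolerances up to $\varepsilon/n$, formula (2) gives the optimal inner cost of the method of [1]. It is exact up to constants when $\mu=0$, and up to a squared logarithm otherwise. In this range, memory and randomization cannot improve the order by more than that factor. For $\mu=0$, the exponent is $3/2$ under a purely relative rule and $5/4$ at $\xi=\varepsilon/n$. It can be brought down to $1$ with $\xi=\varepsilon$ and a solver whose errors do not accumulate.

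Our bounds do not match for $\varepsilon/n\ll\xi\le\varepsilon$, and we do not treat backtracking that lets the step size grow. The lower bound also uses a very large dimension and treats $K$ as a black box. It leaves room for faster solvers tailored to a particular operator, such as the discrete gradient.
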